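\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem*{sketch}{Proof Sketch}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Cs}{\mathcal C}
\newcommand{\ii}{\mathrm i}
\newcommand{\supn}[1]{\|#1\|_{L^\infty}}

\title{Finite Sample Bounds for Fourier Regression:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maran and Restelli bound the uniform error with which a trigonometric polynomial, fitted to noisy evaluations, recovers a smooth periodic function and its derivatives. We give a short proof of their inequality in every dimension. Our estimator averages the observations on a grid and applies a smooth Fourier cutoff. Its analysis consists of one Fourier series, Taylor's theorem and a union bound over the nodes. Some change to their statement is unavoidable: we show that for their randomized algorithm, DUPA, the inequality as printed is false when the noise is small. Our method also gives a short proof of a corrected bound for DUPA. In dimension one, this bound implies the printed rate for all large sample sizes.
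\end{abstract}

\section{Introduction and Motivation}

Learning a function from noisy evaluations is a basic task in statistics. When the estimate is later maximized or differentiated, as in bandits and reinforcement learning, it must be accurate at every point, and it should be cheap to store. The best uniform rates for smooth functions have long been known \citep{stone}, but the usual estimators that attain them keep the whole sample.

\citet{mr} obtain these rates with a parametric model. Their algorithm, DUPA, uses $n$ queries with $\sigma$-sub-Gaussian noise to fit a trigonometric polynomial $\widehat f_n$ of degree $N$ to a $\nu$-smooth periodic function $f$ on $[-1,1]^d$. Their main theorem asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\supn{\partial^\alpha f-\partial^\alpha\widehat f_n}\lesssim
N^{|\alpha|}\left(\frac{\|f\|_{\Cs^\nu}}{N^\nu}+\sigma\sqrt{\frac{N^d\log(n/\delta)}{n}}\right)
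\qquad\text{for all }|\alpha|<\nu .
\end{equation}
This is their Theorem~5 for $d=1$, and its multivariate form is in their Appendix~E. Tuning $N$ gives their Corollary~6 and Theorem~7. The proof combines Jackson's theorem, the theory of de la Vall\'ee Poussin means, optimal experimental design, concentration for least squares, Bernstein's inequality for derivatives and a covering argument.

None of these tools is needed to reach \eqref{eq:main}. The noise term is $\sigma\sqrt{N^d\log(n/\delta)/n}$, which is the largest error among $N^d$ sample means of $n/N^d$ observations each. It is therefore enough to reconstruct $f$ stably from grid values with \emph{arbitrary} small errors. That is a deterministic problem, and a single identity solves it.

\subsection{Contributions and paper structure}

\begin{enumerate}
\item \textbf{A short proof of the bound.} We prove \eqref{eq:main} for all $d$, all real $\nu>0$ and all derivatives at once (Theorem~\ref{thm:main}). The sampling model and the parametric class are those of \citet{mr}, and the condition on $n$ is weaker. The design is a grid in place of DUPA's random one. The whole proof is Appendix~\ref{app:det} and Appendix~\ref{app:main}.
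\item \textbf{A short proof for DUPA.} For DUPA itself we prove \eqref{eq:main} with $\sigma$ replaced by $\sigma+\tau$, where $\tau$ accounts for the algorithm's own randomness (Theorem~\ref{thm:dupa}). For $d=1$ and the tuned degree, $\tau\to0$ as $n\to\infty$.
\item \textbf{The extra term cannot be dropped.} DUPA does not satisfy \eqref{eq:main} uniformly in $\sigma$, even for $f(x)=\cos\pi x$ (Theorem~\ref{thm:false}). So we do not prove the printed statement verbatim, and no proof of it exists. Item~1 keeps the inequality and changes the design. Item~2 keeps the design and corrects the inequality.
\end{enumerate}

\paragraph{Paper structure} Section~\ref{sec:prel} fixes the setting and Section~\ref{sec:det} states the deterministic estimate. Section~\ref{sec:algo} gives the statistical bounds and Section~\ref{sec:lower} the counterexample. Section~\ref{sec:related} discusses earlier work and the origin of the ideas we use. Complete proofs are in the appendices.

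\section{Preliminaries}\label{sec:prel}

Functions on $[-1,1]^d$ are identified with their $2$-periodic extensions, and query points are reduced modulo $2$. Throughout, $n\ge4$, $\delta\in(0,1)$ and $\ell:=\log(n/\delta)$. The symbol $\lesssim$ hides constants that depend only on $\nu$ and $d$.

\begin{ass}\label{ass:noise}
(Passive design, sub-Gaussian noise) All query points are chosen, possibly at random, before any answer is seen. A query at $x$ returns $f(x)+\epsilon$. Given the query points, the errors are independent and $\sigma$-sub-Gaussian, that is, $\E e^{\lambda\epsilon}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$.
\end{ass}

\begin{ass}\label{ass:smooth}
(Smoothness and periodicity) The periodic function $f$ has continuous derivatives up to order $\nu_*:=\lceil\nu-1\rceil$. They are bounded by $L$, and those of order $\nu_*$ satisfy
$|\partial^\alpha f(x)-\partial^\alpha f(z)|\le L\|x-z\|_\infty^{\nu-\nu_*}$ on $[-1,1]^d$. The least such $L$ is $\|f\|_{\Cs^\nu}$.
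\end{ass}

The H\"older condition extends to $\R^d$ with constant $(d+1)L$. Indeed, a segment of $\|\cdot\|_\infty$-length at most $2$ splits into at most $d+1$ pieces, each inside one period cell, and longer segments are handled by periodicity. Taylor's theorem then shows that the Taylor polynomial $P_x$ of $f$ at $x$, of degree $\nu_*$, satisfies
\begin{equation}\label{eq:taylor}
|f(z)-P_x(z)|\lesssim L\|z-x\|_\infty^\nu\qquad(x,z\in\R^d).
\end{equation}

\paragraph{Trigonometric polynomials} Let $\T_N$ be the space of real functions $\sum_{k\in\Z^d,\,\|k\|_1\le N}c_ke^{\ii\pi k\cdot x}$. Its sine and cosine basis is the feature map $\phi_N$, so its elements are the functions $\phi_N(\cdot)^\top\theta$. Convolutions and densities refer to the uniform probability measure $\mu$ on $[-1,1]^d$.

\paragraph{Concentration} We use the following textbook facts \citep[Chapter~2]{blm}.
\begin{itemize}
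\item (Chernoff) If $Z$ is $b$-sub-Gaussian, then $|Z|\le b\sqrt{2t}$ with probability at least $1-2e^{-t}$.
\item (Hoeffding) If $|Z|\le b$, then $Z-\E Z$ is $b$-sub-Gaussian.
\item (Bernstein) If the $Z_i$ are independent and centered, $|Z_i|\le b$ and $\sum_i\operatorname{Var}Z_i\le v$, then $|\sum_iZ_i|\le\sqrt{2vt}+bt$ with probability at least $1-2e^{-t}$.
\end{itemize}
The proof of Theorem~\ref{thm:main} needs only the first.

\section{Approximation via a Band-Limited Kernel}\label{sec:det}

Fix a real, even, infinitely differentiable function $\chi$ that has compact support in $(-\frac12,\frac12)^d$ and equals $1$ near the origin. Put
\[
\psi(u):=\int_{\R^d}\chi(\omega)e^{2\pi\ii\,\omega\cdot u}\,d\omega .
\]
The function $\psi$ is real. Integration by parts shows that it decays faster than every power, as do all its derivatives.

Let $M\ge1$ be an integer and $h:=2/M$. For a real array $(a_j)_{j\in\Z^d}$ that is $M$-periodic in each index, define
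\[
Qa(x):=\sum_{j\in\Z^d}a_j\,\psi(x/h-j),
\qquad
\widehat a_k:=M^{-d}\sum_{j\in\{0,\dots,M-1\}^d}a_je^{-2\pi\ii\,k\cdot j/M}.
\]

\begin{thm}\label{thm:det}
The function $Qa$ is the trigonometric polynomial
\begin{equation}\label{eq:Q}
Qa(x)=\sum_{\|k\|_\infty<M/2}\chi(k/M)\,\widehat a_k\,e^{\ii\pi k\cdot x}.
\end{equation}
Under Assumption~\ref{ass:smooth}, for all $|\alpha|\le\nu_*$,
\begin{equation}\label{eq:det}
\supn{\partial^\alpha f-\partial^\alpha Qa}\lesssim M^{|\alpha|}\Big(LM^{-\nu}+\max_j|a_j-f(hj)|\Big).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:det}. It uses that $Q$ reproduces algebraic polynomials, so the Taylor polynomial of $f$ can be subtracted from the data. Bias, noise and derivatives are then bounded in the same line.

Given $N\ge1$, we always take $M=\lceil N/d\rceil$. The frequencies in \eqref{eq:Q} then satisfy $\|k\|_1\le d(M-1)/2<N/2$, so
\begin{equation}\label{eq:M}
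N/d\le M\le 2N,\qquad Qa\in\T_{N/2}.
\end{equation}

\section{The Algorithms: Design and Bounds}\label{sec:algo}

\begin{algorithm}[ht]
\caption{Grid averaging with a Fourier cutoff}\label{alg:grid}
\begin{algorithmic}[1]
\REQUIRE Number of samples $n$, degree $N\ge1$
\STATE $M\leftarrow\lceil N/d\rceil$, \ $h\leftarrow2/M$, \ $r\leftarrow\lfloor n/M^d\rfloor$
\STATE For each $j\in\{0,\dots,M-1\}^d$, query $r$ times at $hj$ and let $a_j$ be the mean answer
\RETURN $\widehat f_n=Qa$, through its coefficients in \eqref{eq:Q}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:grid} makes at most $n$ queries and stores $O(N^d)$ numbers. Its training consists of the averages and one discrete Fourier transform.

\begin{thm}\label{thm:main}
Let $N\ge1$ and $\lceil N/d\rceil^d\le n$. Under Assumptions~\ref{ass:noise} and~\ref{ass:smooth}, Algorithm~\ref{alg:grid} returns $\widehat f_n\in\T_N$ such that, with probability at least $1-\delta$, for all $|\alpha|\le\nu_*$,
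\[
\supn{\partial^\alpha f-\partial^\alpha\widehat f_n}\lesssim N^{|\alpha|}\left(\frac{L}{N^\nu}+\sigma\sqrt{\frac{N^d\ell}{n}}\right).
\]
\end{thm}

\begin{sketch}
A union bound over the nodes controls $\max_j|a_j-f(hj)|$. Insert it in \eqref{eq:det}. The details are in Appendix~\ref{app:main}.
\end{sketch}

Our condition on $n$ follows from that of \citet{mr}. For $d=1$ they require $16N\log\log N<n$, which gives $N\le n$. In general they require $16N_d\log\log N_d<n$, where $N_d=\binom{2N+d}{d}\ge(1+2N/d)^d\ge M^d$.

The two terms of the bound are equal at
\[
N_\star:=(n/\ell)^{\frac1{2\nu+d}}(L/\sigma)^{\frac2{2\nu+d}},
\]
and substituting this value gives their tuned rate.

\begin{cor}\label{cor:rate}
If $N=N_\star$ meets the conditions of Theorem~\ref{thm:main}, then with probability at least $1-\delta$, for all $|\alpha|\le\nu_*$,
\begin{equation}\label{eq:rate}
\supn{\partial^\alpha f-\partial^\alpha\widehat f_n}\lesssim
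(n/\ell)^{-\frac{\nu-|\alpha|}{2\nu+d}}\,L^{\frac{2|\alpha|+d}{2\nu+d}}\,\sigma^{\frac{2\nu-2|\alpha|}{2\nu+d}} .
\end{equation}
\end{cor}

Both conditions hold for all large $n$. If $N_\star<1$, the zero function satisfies \eqref{eq:rate}, since the right side equals $LN_\star^{|\alpha|-\nu}\ge L$. An upper restriction on $N_\star$ is needed by every method: the right side vanishes as $\sigma\to0$, while $n$ values do not determine $f$.

\subsection{Second-order bound}

The noise enters only through the sample means, so another tail inequality gives another bound. For example, we recover the variance-dependent estimate of \citet[Appendix~E.1]{mr}.

\begin{cor}\label{cor:bern}
In Theorem~\ref{thm:main}, suppose instead that the errors are independent, centered, bounded by $B$ and of variance at most $\gamma^2$. Then the conclusion holds with $\sigma\sqrt{N^d\ell/n}$ replaced by
$\gamma\sqrt{N^dt/n}+BN^dt/n$, where $t=\log(2M^d/\delta)$.
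\end{cor}

\subsection{The DUPA algorithm}\label{sec:dupa}

We now recall DUPA. Let $N$ be even, let $D_q(x)=\sum_{\|k\|_1\le q}e^{\ii\pi k\cdot x}$, and let
\[
V:=\frac{1}{N/2+1}\sum_{q=N/2}^{N}D_q=\beta_+V^+-\beta_-V^-,
\qquad \Lambda:=\beta_++\beta_-=\|V\|_{L^1(\mu)} .
\]
Here $V^\pm$ are the positive and negative parts of $V$, rescaled to be densities. The kernel $V$ is even and belongs to $\T_N$, and $V*T=T$ for all $T\in\T_{N/2}$. In particular $\Lambda\ge\beta_+\ge\int V\,d\mu=1$. The algorithm has four steps.
\begin{enumerate}
\item Choose a set $\Cs$ of $O(N^d)$ points such that each point of the cube is within $\|\cdot\|_\infty$-distance $1/(8\pi N)$ of $\Cs$.
\item Choose a distribution $\rho$ on $\Cs$ whose matrix $\Sigma_\rho=\E_{x\sim\rho}[\phi_N(x)\phi_N(x)^\top]$ satisfies $\phi_N(x)^\top\Sigma_\rho^{-1}\phi_N(x)\le2\dim\T_N$ for $x\in\Cs$. Form a list $x_1,\dots,x_m$ that contains each $x\in\Cs$ exactly $\lceil\lfloor n/4\rfloor\rho(x)\rceil$ times.
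\item Draw independent $\eta_i^\pm\sim V^\pm$. Query at $x_i+\eta_i^\pm$ to obtain $y_i^\pm$, and set $y_i=\beta_+y_i^+-\beta_-y_i^-$.
\item Return the least-squares fit $\widehat f_n\in\T_N$ to the pairs $(x_i,y_i)$.
\end{enumerate}
This takes $2m\le n/2+2|\operatorname{supp}\rho|$ queries. The condition on $n$ in \citet{mr} serves to keep that number below $n$. Our results hold for every admissible choice of $\Cs$ and $\rho$.

\begin{thm}\label{thm:dupa}
Let $N\le n$ be even. Under Assumptions~\ref{ass:noise} and~\ref{ass:smooth}, with probability at least $1-\delta$, the output of DUPA satisfies, for all $|\alpha|\le\nu_*$,
\[
\supn{\partial^\alpha f-\partial^\alpha\widehat f_n}\lesssim\Lambda N^{|\alpha|}\left(\frac L{N^\nu}+(\sigma+\tau)\sqrt{\frac{N^d\ell}{n}}\right),
\qquad \tau=\supn f .
\]
If $d=1$, then $\Lambda\le3$, and one may also take $\tau=L\big(N^{-s/2}+\sqrt{N\ell/n}\big)$ with $s=\min\{\nu,1\}$.
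\end{thm}

The proof is in Appendix~\ref{app:dupa}. For $d=1$, the theorem gives the printed inequality \eqref{eq:main} for DUPA whenever either value of $\tau$ is $\lesssim\sigma$. If $f$, $\sigma>0$ and $\delta$ are fixed and $N\asymp N_\star$, the second value tends to $0$. Hence DUPA satisfies \eqref{eq:rate} as printed for all large $n$.

For $d>1$ we leave $\Lambda$ explicit. \citet{mr} bound it by a constant depending on $d$, citing \citet{nemeth}; none of our proofs uses that result.

\section{Lower bound for DUPA}\label{sec:lower}

Part~1 of the proof in \citet[Appendix~D]{mr} conditions on the perturbation $\eta_i^+$ and then replaces $\E[y_i^+]$ by $f(x_i+\eta_i^+)$. The first quantity is the average of the second over $\eta_i^+$, so this step omits the fluctuation caused by the perturbation. The omission affects the statement as well as the proof.

\begin{thm}\label{thm:false}
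Let $d=1$, $\nu=5$, $f(x)=\cos\pi x$ and $n=N^2$. Let the errors be i.i.d.\ centered Gaussians of any variance, independent of the perturbations. For all large even $N$ and every $C>0$, the output of DUPA satisfies
\[
\Prob\big(\supn{f-\widehat f_n}\le CN^{-5}\big)\le3\sqrt{C/N}.
\]
\end{thm}

The proof is in Appendix~\ref{app:false}. To compare with the printed claims, take $\delta=1/2$, $L=\|f\|_{\Cs^5}=\pi^5$ and $\sigma=LN^{-5}\sqrt{n/(N\ell)}$. Then $N=N_\star$, and $16N\log\log N<n$ for large $N$. For $\alpha=0$, the right sides of \eqref{eq:main} and \eqref{eq:rate} are constant multiples of $N^{-5}$. So for DUPA both fail with probability tending to one, whatever the hidden constant.

\section{Related works}\label{sec:related}

The ingredients of our proof are classical. Our contribution is the short route from them to \eqref{eq:main}, together with Theorems~\ref{thm:dupa} and~\ref{thm:false}.

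\paragraph{Parametric approaches} The closest work is \citet{mr}, whose perturbation scheme comes from \citet{mmpr}. The proof of Theorem~\ref{thm:dupa} keeps their split into bias, noise and discretization, and proves each part directly.

\citet[Theorem~8]{ms} analyze weighted Fourier and other series estimators on a fixed design, with a noise term proportional to $\sigma$ alone. Their bound is stated through a Lebesgue constant and a best approximation error, and does not cover derivatives. To deduce \eqref{eq:main} from it, one still has to bound these two quantities, pass from a finite set to the cube, and treat the derivatives. Theorem~\ref{thm:det} replaces all of these steps.

\citet{mn} obtain uniform bounds for truncated Chebyshev interpolation of noisy data, with a factor on the bias that grows with the degree. Formula \eqref{eq:Q} is the periodic form of filtered hyperinterpolation \citep{sw}, whose mean-square behavior under noise is studied by \citet{lwz}.

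\paragraph{Non-parametric approaches} The optimal rates are due to \citet{stone}. Subtracting a Taylor polynomial is the standard way to bound the bias of local polynomial estimators \citep[Section~1.6]{tsy}. The link between sup-norm estimation and recovery from adversarially perturbed data goes back to \citet{donoho}. \citet{dnpps} determine the dependence of minimax $L^q$ rates on $\sigma$ for $q<\infty$. Estimating at each grid node and then interpolating is also a known device; see \citet[Section~3.5]{plan} for a recent use.

\paragraph{Approximation theory} Sums of shifted kernels that reproduce polynomials go back to \citet{schoenberg} and \citet{sf}, and Theorem~\ref{thm:det} is an estimate of that kind. Identity \eqref{eq:key} is the oversampled form of the sampling theorem \citep{shannon,bss}. The differentiation formula \eqref{eq:riesz}, used only for DUPA, is due to \citet{riesz} and \citet{boas}.

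\section{Conclusions}

Bound \eqref{eq:main} follows from one deterministic estimate and a union bound over sample means. A grid attains it for every noise level. DUPA attains it up to a term caused by its random perturbations. That term cannot be omitted in general, but in dimension one it is negligible for a fixed problem and large $n$.

\appendix

\section{Proofs of Section~\ref{sec:det}}\label{app:det}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
\textbf{(Part 1: One Fourier series)} Fix $u\in\R^d$. The function $\omega\mapsto\chi(\omega)e^{2\pi\ii\,\omega\cdot u}$ vanishes near the boundary of $[-\frac12,\frac12]^d$, so it extends to a smooth $1$-periodic function. By the definition of $\psi$, its $j$-th Fourier coefficient is $\psi(u-j)$. Hence
\begin{equation}\label{eq:key}
\sum_{j\in\Z^d}e^{2\pi\ii\,\omega\cdot j}\,\psi(u-j)=\chi(\omega)\,e^{2\pi\ii\,\omega\cdot u}
\qquad\text{for }\omega\in[-\tfrac12,\tfrac12]^d .
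\end{equation}
Discrete Fourier inversion gives $a_j=\sum_k\widehat a_ke^{2\pi\ii\,k\cdot j/M}$, where $k$ runs over $\Z^d\cap[-\frac M2,\frac M2)^d$. Applying \eqref{eq:key} to each term, with $\omega=k/M$ and $u=x/h$, proves \eqref{eq:Q}.

Next, differentiate \eqref{eq:key} in $\omega$ at $0$, near which $\chi=1$. This gives $\sum_jj^\beta\psi(u-j)=u^\beta$ for every multi-index $\beta$. So every algebraic polynomial $P$ satisfies
\begin{equation}\label{eq:rep}
P(z)=\sum_{j\in\Z^d}P(hj)\,\psi(z/h-j)\qquad(z\in\R^d).
\end{equation}
Here and below, the rapid decay of $\psi$ and its derivatives justifies termwise differentiation.

\textbf{(Part 2: Taylor's theorem)} Fix $x$ and put $u=x/h$. Subtract \eqref{eq:rep}, with $P=P_x$, from the definition of $Qa(z)$. Apply $\partial^\alpha$ in $z$ and set $z=x$. Since $\partial^\alpha P_x(x)=\partial^\alpha f(x)$, we get
\[
\partial^\alpha Qa(x)-\partial^\alpha f(x)=h^{-|\alpha|}\sum_{j\in\Z^d}\big(a_j-P_x(hj)\big)\,(\partial^\alpha\psi)(u-j).
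\]
Let $E=\max_j|a_j-f(hj)|$. By \eqref{eq:taylor}, $|a_j-P_x(hj)|\lesssim E+Lh^\nu\|u-j\|_\infty^\nu$. Therefore
\[
|\partial^\alpha Qa(x)-\partial^\alpha f(x)|\lesssim h^{-|\alpha|}(E+Lh^\nu)\sum_{j\in\Z^d}\big(1+\|u-j\|_\infty^\nu\big)\,|(\partial^\alpha\psi)(u-j)| .
\]
By rapid decay, the last sum is bounded uniformly in $u$. Since $h=2/M$, this is \eqref{eq:det}.
\end{proof}

\section{Proofs of Section~\ref{sec:algo}}

\subsection{The main bound}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $a_j-f(hj)$ is a mean of $r\ge n/(2M^d)$ independent errors, so it is $(\sigma/\sqrt r)$-sub-Gaussian. Take $t=\log(2M^d/\delta)$, which is at most $2\ell$. By Chernoff's bound and a union bound over the $M^d$ nodes, with probability at least $1-\delta$,
\[
\max_j|a_j-f(hj)|\le\sigma\sqrt{2t/r}\le\sigma\sqrt{8M^d\ell/n}.
\]
Insert this in \eqref{eq:det} and use \eqref{eq:M}.
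\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bern}]
Use Bernstein's inequality in place of Chernoff's. With the same $t$, it gives $\max_j|a_j-f(hj)|\le\gamma\sqrt{2t/r}+Bt/r$ with probability at least $1-\delta$. Conclude as before.
\end{proof}

\subsection{The bound for DUPA}\label{app:dupa}

\begin{proof}[Proof of Theorem~\ref{thm:dupa}]
Write $\widehat f_n=V*f+\Delta$, so that $\Delta\in\T_N$.

\textbf{(Part 1: Bias)} Let $T=Qa$ with $a_j=f(hj)$. By \eqref{eq:M} we have $V*T=T$, so $f-V*f=(f-T)-V*(f-T)$. Convolution commutes with derivatives, and Theorem~\ref{thm:det} gives
\[
\supn{\partial^\alpha(f-V*f)}\le(1+\Lambda)\supn{\partial^\alpha(f-T)}\lesssim\Lambda LN^{|\alpha|-\nu}.
\]

\textbf{(Part 2: Noise on $\Cs$)} Write $y_i=V*f(x_i)+w_i+\zeta_i$, where
\[
w_i=\beta_+f(x_i+\eta_i^+)-\beta_-f(x_i+\eta_i^-)-V*f(x_i),
\qquad
\zeta_i=\beta_+\epsilon_i^+-\beta_-\epsilon_i^- .
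\]
The $w_i$ are independent and centered, and Hoeffding's lemma shows that they are $\Lambda\supn f$-sub-Gaussian. Given the perturbations, the $\zeta_i$ are independent and $\Lambda\sigma$-sub-Gaussian.

Let $\Sigma=\sum_i\phi_N(x_i)\phi_N(x_i)^\top$ and $c_i(x)=\phi_N(x)^\top\Sigma^{-1}\phi_N(x_i)$. Least squares reproduces $V*f\in\T_N$, so $\Delta(x)=\sum_ic_i(x)(w_i+\zeta_i)$. Since $\Sigma\succeq\lfloor n/4\rfloor\Sigma_\rho$, for $x\in\Cs$ we have
\[
\sum_ic_i(x)^2=\phi_N(x)^\top\Sigma^{-1}\phi_N(x)\le\kappa:=16(2N+1)^d/n .
\]
Conditioning first on the perturbations, we find that $\Delta(x)$ is $\Lambda(\sigma+\supn f)\sqrt\kappa$-sub-Gaussian. Also $\log(2|\Cs|/\delta)\lesssim\ell$, because $N\le n$. A union bound gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:onC}
\max_{\Cs}|\Delta|\lesssim\Lambda(\sigma+\tau)\sqrt{N^d\ell/n},\qquad\tau=\supn f .
\end{equation}

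\textbf{(Part 3: From $\Cs$ to the cube)} The Fourier series of the triangle wave reads
\[
\ii y=\sum_{p\in\Z}b_pe^{\ii\pi(p+1/2)y}\quad(|y|\le1),
\qquad b_p=\frac{4(-1)^p}{\pi^2(2p+1)^2},\qquad\sum_{p\in\Z}|b_p|=1 .
\]
Let $\|v\|_\infty\le1$. Taking $y=k\cdot v/N$ for each frequency $k$ of a polynomial $S\in\T_N$ gives
\begin{equation}\label{eq:riesz}
v\cdot\nabla S(x)=\pi N\sum_{p\in\Z}b_p\,S\big(x+(p+\tfrac12)v/N\big),
\qquad\text{so}\qquad\supn{v\cdot\nabla S}\le\pi N\supn S .
\end{equation}
Every point is within $1/(8\pi N)$ of $\Cs$, so $\supn\Delta\le\max_\Cs|\Delta|+\frac18\supn\Delta$. Iterating \eqref{eq:riesz} then yields
\[
\supn{\partial^\alpha\Delta}\le\tfrac87(\pi N)^{|\alpha|}\max_\Cs|\Delta| .
\]
With Part~1 and \eqref{eq:onC}, this proves the first claim.

\textbf{(Part 4: Dimension one)} The Fej\'er kernel
\[
F_q(z)=\frac{D_0(z)+\dots+D_{q-1}(z)}{q}=\frac{\sin^2(q\pi z/2)}{q\sin^2(\pi z/2)}
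\]
is a density. Since $(\frac N2+1)V=(N+1)F_{N+1}-\frac N2F_{N/2}$, we have $|V|\le2F_{N+1}+F_{N/2}$, and so $\Lambda\le3$.

On $[-1,1]$ we have $z^2F_q(z)\le1/q$, so Jensen's inequality gives $\int|z|^{2s}F_q\,d\mu\le q^{-s}$. Using $|f(x+z)-f(x)|\lesssim L|z|^s$, we obtain
\[
\operatorname{Var}w_i\le\Lambda\int|V(z)|\,\big(f(x_i+z)-f(x_i)\big)^2\,d\mu(z)\lesssim L^2N^{-s}.
\]
Moreover $|w_i|\le6L$, and $|c_i(x)|\le\kappa$ for $x\in\Cs$ by the Cauchy--Schwarz inequality. Apply Bernstein's inequality to $\sum_ic_i(x)w_i$ and Chernoff's to $\sum_ic_i(x)\zeta_i$, and take a union bound over $\Cs$. With probability at least $1-\delta$,
\[
\max_\Cs|\Delta|\lesssim\sigma\sqrt{\kappa\ell}+L\sqrt{N^{-s}\kappa\ell}+L\kappa\ell .
\]
Since $\kappa\lesssim N/n$, this is \eqref{eq:onC} with the second value of $\tau$. Parts~1 and~3 finish the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:false}

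\begin{proof}[Proof of Theorem~\ref{thm:false}]
For large $N$ we have $m\le n/4+|\Cs|\le n$. The constants belong to $\T_N$, so the normal equations give $\sum_i\widehat f_n(x_i)=\sum_iy_i$. Hence $\supn{f-\widehat f_n}\le t$ implies
\[
\Big|\sum_{i=1}^m\big(y_i-f(x_i)\big)\Big|\le nt .
\]
Condition on all the errors and on all the perturbations except $\eta_1^+$. The sum is then a constant plus $\beta_+\cos\pi(x_1+\eta_1^+)$, with $\beta_+\ge1$. So this cosine must lie in a fixed interval $I$ of length at most $2nt$.

For $0\le a\le b\le1$,
\[
\cos\pi a-\cos\pi b=2\sin\frac{\pi(a+b)}2\,\sin\frac{\pi(b-a)}2\ge2\sin^2\frac{\pi(b-a)}2\ge2(b-a)^2 .
\]
It follows that $\mu\{z:\cos\pi z\in I\}\le\sqrt{nt}$. The density of $\eta_1^+$ is at most $\supn V/\beta_+\le3N$. Therefore
\[
\Prob\big(\supn{f-\widehat f_n}\le t\big)\le3N\sqrt{nt}.
\]
Taking $n=N^2$ and $t=CN^{-5}$ gives the claim.
\end{proof}

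\end{document}
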